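\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CS}{C_{\mathcal S}}
\newcommand{\oV}{\overline V}
\newcommand{\oQ}{\overline Q}
\newcommand{\uV}{\underline V}
\newcommand{\uQ}{\underline Q}
\newcommand{\Unif}{\mathrm{Unif}}
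\newcommand{\head}[1]{\vspace{5pt}\noindent\textbf{#1.}}

\title{Contrastive UCB Revisited: A Short Proof of Sample Efficiency\\ by Counting State Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive UCB, due to Qiu, Wang, Bai, Yang and Wang, learns the features of a low-rank Markov decision process (MDP) from a contrastive loss and explores with a bonus built on those features. We give a short, self-contained proof of its sample complexity theorem and of the companion theorem for zero-sum Markov games. Earlier analyses of such algorithms measure progress through the unknown true features. We measure it by a scalar visit count at each state, so the true features drop out of the argument. All probabilistic estimates come from one scalar supermartingale inequality. With the original parameters, the proof gives the original bounds, and the polynomial factor in the sample complexity improves by at least $\sqrt d$, where $d$ is the rank.
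\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a large state space depends on a good representation. One popular way to obtain it is to train a classifier that tells observed transitions from artificial ones. \citet{qiu} justified this practice for low-rank transitions. They showed that a contrastive loss, combined with an upper confidence bound (UCB) bonus, finds an $\varepsilon$-optimal policy of an MDP, or an $\varepsilon$-approximate Nash equilibrium of a Markov game (MG), in $\widetilde O(1/\varepsilon^2)$ episodes.

Their proof follows the scheme of \citet{uehara}. It expands the value difference once in the learned model and once in the true model. In each model it steps back one transition to reach that model's features. It also imports a guarantee for maximum likelihood estimation (MLE), two-sided concentration of covariance matrices, and the elliptical potential lemma. This prompts a question:
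\begin{center}
\emph{How much of this machinery does the guarantee for Contrastive UCB need?}
\end{center}
There are two obstacles to a short proof. First, the learned features change in every episode, so progress must be measured by something else. The usual choice is the covariance of the true features at the preceding step. We use instead the expected number of past visits to each state. Since all state distributions lie below one finite measure, the regret reduces to a harmonic sum. Second, the contrastive loss fits an unnormalized density ratio, and normalizing it changes both the estimation error and the length of the features. We measure the error in Hellinger distance \emph{before} normalization. A single identity relates this quantity to the loss, and it controls both effects.

\head{Contribution}
First, we prove the MDP theorem of \citet{qiu} with no step back in the true model, no elliptical potential, and no imported MLE or matrix concentration theorem. Only one direction of the covariance comparison remains, and we prove it directly. Beyond elementary inequalities, we use only Ville's inequality and the size of a net of the sphere. Second, the proof gives a slightly stronger bound, and it covers normalized features of length greater than one, a case that the covariance lemma quoted in the original proof does not. Finally, the theorem for MGs follows from the same lemmas. Remark~\ref{rem:conv} records how we read the original pseudocode, including one misprint that any proof must correct.

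\head{Related Work}
MLE-based representation learning in low-rank MDPs goes back to \citet{flambe}. The bonus, the notion of near-optimism, and the Cauchy--Schwarz step in the learned features are due to \citet{uehara}. Their scheme has been carried over to noise-contrastive estimation, reward-free RL, general-sum games and constrained MDPs \citep{ctrl,cheng,ni,zhou}.

The closest and most economical analysis that we know is that of \citet{huang}, for an actor--critic algorithm based on MLE over normalized models. They work directly with the empirical covariance and show that the bonus dominates the propagated model error pointwise (their Lemma~C.1), which gives optimism up to the current step's error. Our Lemma~\ref{lem:opt} is this idea in the contrastive setting. To pass from past policies to the current one, they still go through the true factorization, which is the step we remove.

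Its replacement, Lemma~\ref{lem:count}, is a version of the coverability argument that \citet{xie23} developed for a confidence-set algorithm. That low-rank MDPs admit a dominating distribution is also known \citep{chenjiang}. The use of half the log-likelihood ratio is classical \citep{zhang06,flambe}, and the net argument in Lemma~\ref{lem:bonus} is a one-sided form of the covariance comparison of \citet{zanette}. What we add is the use of state counts for a bonus with learned features, and the direct treatment of the contrastive loss and its normalization.

\section{Preliminaries}

We work in the setting of \citet{qiu}. All functions and selections are taken to be measurable.

\head{Single-Agent MDP}
The state space $\cS$ has Lebesgue measure at most $1$, the action set $\cA$ is finite, the horizon is $H$, and the initial state $s_1$ is fixed. Write $z=(s,a)$ and $A=|\cA|$. The rewards $r_h(z)\in[0,1]$ are known and the transition densities $\PP_h(s'|z)$ are unknown. Let $\PP_hV(z)=\int\PP_h(s'|z)V(s')\,ds'$. The values of a policy $\pi$ are given by
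\[
V^\pi_{H+1}=0,\qquad Q_h^\pi=r_h+\PP_hV^\pi_{h+1},\qquad V_h^\pi(s)=\EE_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a).
\]
An optimal policy is denoted by $\pi^*$.

\head{Zero-Sum Markov Game}
A second, minimizing player has a finite action set $\cB$. Now $z=(s,a,b)$, $A=|\cA||\cB|$ and $r_h(z)\in[-1,1]$. The same recursion defines $V_h^\sigma$ for a joint policy $\sigma$ and $V_h^{\pi,\nu}$ for a product policy. A pair $(\pi,\nu)$ is an $\varepsilon$-approximate Nash equilibrium if
\[
\mathrm{Gap}(\pi,\nu):=\max_{\pi'}V_1^{\pi',\nu}(s_1)-\min_{\nu'}V_1^{\pi,\nu'}(s_1)\le\varepsilon .
\]

\head{Low-Rank Transition Kernel}
One structural assumption serves both models.

\begin{assumption}[Low Rank]\label{as:rank}
For each $h\in[H]$ there are unknown maps $\phi_h^*,\psi_h^*$ into $\RR^d$ with $\PP_h(s'|z)=\psi_h^*(s')^\top\phi_h^*(z)$, $\|\phi_h^*(z)\|_2\le1$ and $\|\psi_h^*(s')\|_2\le\sqrt d$.
\end{assumption}

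\section{Contrastive Learning for Single-Agent MDP}

\subsection{Algorithm}

Algorithm~\ref{alg} restates Contrastive UCB. Its data and its loss are as follows.

\head{Dataset for Contrastive Learning}
Artificial next states are drawn from a known density $q$.

\begin{assumption}[Negative Sampling]\label{as:neg}
The probability density $q$ satisfies $q\ge\CS>0$ on $\cS$. We write $\kappa=\sqrt d/\CS$.
\end{assumption}

A \emph{labeled sample} at $z$ for step $h$ is a triple $(z,s',y)$. The label $y$ is a fair bit independent of $z$, and $s'$ is drawn from $\PP_h(\cdot|z)$ if $y=1$ and from $q$ if $y=0$. Let $d_h^k$ be the law of $s_h$ under the policy $\pi^k$. Episode $k$ makes one fresh roll-out for each $h=1,\dots,H$, which has two parts.
\begin{itemize}
\item Draw the \emph{bonus pair} $z_h^k\sim d_h^{k-1}\times\Unif$, where $\Unif$ is the uniform law on actions. Add a labeled sample at $z_h^k$ to the dataset $\cD_h$.
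\item If $h<H$, continue from the true next state $s\sim\PP_h(\cdot|z_h^k)$, whatever the label was. Draw $a\sim\Unif$ and add a labeled sample at $(s,a)$ to $\cD_{h+1}$.
\end{itemize}
The two samples of a roll-out may share their label. Let $\cD_h^k$ denote $\cD_h$ after $k$ episodes.

\head{Contrastive Loss}
The learner fits the density ratio $f_h^*(z,s')=\PP_h(s'|z)/q(s')$.

\begin{definition}[Function Class]\label{def:class}
Let $\Psi$ and $\Phi$ be finite classes of maps into $\RR^d$ with $\|\psi(s')\|_2\le\kappa$ and $\|\phi(z)\|_2\le1$, containing $\psi_h^*/q$ and $\phi_h^*$ respectively for every $h$. Let $\cF=\Psi\times\Phi$. For $f=(\psi,\phi)\in\cF$ write
\[
f(z,s')=\psi(s')^\top\phi(z),\qquad Z_f(z)=\int q(s')f(z,s')\,ds'.
\]
\end{definition}

The loss of $f$ on a labeled sample is
\[
\ell_f(z,s',y)=y\log\bigl(1+1/f(z,s')\bigr)+(1-y)\log\bigl(1+f(z,s')\bigr).
\]
As is implicit in \citet{qiu}, only candidates with $f\ge0$ and $Z_f>0$ are considered, so that the loss is a negative log-likelihood and normalization yields a transition kernel. Thus $0\le f\le\kappa$. Since $\int qf_h^*=1$, we also have $\kappa\ge1$.

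\begin{algorithm}[t]
\caption{Contrastive UCB \citep{qiu}}\label{alg}
\begin{algorithmic}[1]
\State Let $\pi^0$ be the uniform policy.
\For{$k=1,\dots,K$}
\State Make the $H$ roll-outs with $\pi^{k-1}$, and set $\oV_{H+1}^k=0$.
\For{$h=H,\dots,1$}
\State Let $f_h^k=(\psi,\phi)$ minimize the total loss on $\cD_h^k$.
\State $\hat\psi_h^k=q\psi$, \quad $\hat\phi_h^k=\phi/Z_{f_h^k}$, \quad $\hP_h^k(s'|z)=\hat\psi_h^k(s')^\top\hat\phi_h^k(z)$.
\State $\hS_h^k=\sum_{\tau=1}^k\hat\phi_h^k(z_h^\tau)\hat\phi_h^k(z_h^\tau)^\top+\lambda_kI$.
\State $\beta_h^k(z)=\min\{\gamma_k\|\hat\phi_h^k(z)\|_{(\hS_h^k)^{-1}},\,2H\}$.
\State $\oQ_h^k=r_h+\beta_h^k+\hP_h^k\oV_{h+1}^k$.
\State $\oV_h^k(s)=\max_a\oQ_h^k(s,a)$, and $\pi_h^k(s)$ is a maximizer.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:conv}
The original pseudocode prints a factor $1/k$ before the sum in $\hS_h^k$, whereas the original proof uses the plain sum. We use the plain sum too. With the factor $1/k$ the theorem is false, as Appendix~\ref{app:scale} shows. We also follow the original text and proof in keeping both samples that an episode contributes to $\cD_h$ for $h\ge2$.
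\end{remark}

\subsection{Main Result for Single-Agent MDP Setting}

Fix $\delta\in(0,1/3)$ and a constant $c_0\ge5$. Let $L_k=\log(H|\cF|k/\delta)$, so that $L_k\ge\log(3k)>1$. The parameters of \citet{qiu} are
\begin{equation}\label{eq:param}
\lambda_k=c_0dL_k,\qquad \gamma_k=4H\kappa\bigl(12\sqrt A+\sqrt{c_0d}\bigr)\sqrt{L_k+\log2}.
\end{equation}

\begin{theorem}[Sample Complexity]\label{thm:mdp}
Under Assumptions~\ref{as:rank} and~\ref{as:neg}, run Algorithm~\ref{alg} with the class of Definition~\ref{def:class} and the parameters \eqref{eq:param}. With probability at least $1-3\delta$,
\[
\frac1K\sum_{k=1}^K\bigl[V_1^{\pi^*}(s_1)-V_1^{\pi^k}(s_1)\bigr]\lesssim\sqrt{\frac{C_*\log(H|\cF|K/\delta)\log(2K)}{K}},
\]
where $C_*=H^4d^{5/2}A(d+A)/\CS^2+H^6dA/\CS$ and the hidden constant depends only on $c_0$.
\end{theorem}

The original theorem has, in place of $C_*$, the factor
\[
C=H^4d^3A(d+A)/\CS^2+H^6d^2A/\CS^2+H^6d^3 .
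\]
Since $\kappa\ge1$, we have $C_*\le C/\sqrt d$, so Theorem~\ref{thm:mdp} implies it. In particular, the uniform mixture of $\pi^1,\dots,\pi^K$ is $\varepsilon$-optimal after $K=\widetilde O(C_*/\varepsilon^2)$ episodes.

\section{Contrastive Learning for Markov Game}

\subsection{Algorithm}

The game algorithm of \citet{qiu}, Contrastive ULCB, collects data with a joint policy $\sigma^{k-1}$, where $\sigma^0$ is uniform. It computes $\hP_h^k$ and $\beta_h^k$ as above, with $(a,b)$ as the action. Starting from $\oV_{H+1}^k=\uV_{H+1}^k=0$, it sets
\[
\oQ_h^k=r_h+\beta_h^k+\hP_h^k\oV_{h+1}^k,\qquad \uQ_h^k=r_h-\beta_h^k+\hP_h^k\uV_{h+1}^k .
\]
The values $\oV_h^k(s)$ and $\uV_h^k(s)$ are the averages of these functions under $\sigma_h^k(\cdot,\cdot|s)$. As in \citet{xie20}, this distribution is chosen to be an $\iota_k$-coarse correlated equilibrium. This means that its marginals $\pi_h^k$ and $\nu_h^k$ satisfy, for all $a'$ and $b'$,
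\begin{equation}\label{eq:cce}
\EE_{b\sim\nu_h^k(\cdot|s)}\oQ_h^k(s,a',b)\le\oV_h^k(s)+\iota_k,\qquad
\EE_{a\sim\pi_h^k(\cdot|s)}\uQ_h^k(s,a,b')\ge\uV_h^k(s)-\iota_k .
\end{equation}

\subsection{Main Result for Markov Game Setting}

\begin{theorem}[Sample Complexity]\label{thm:mg}
Under the same assumptions, run Contrastive ULCB with the parameters \eqref{eq:param}, where $A=|\cA||\cB|$, and with $\iota_k=O(k^{-1/2})$. With probability at least $1-3\delta$,
\[
\frac1K\sum_{k=1}^K\mathrm{Gap}(\pi^k,\nu^k)\lesssim\sqrt{\frac{C_*\log(H|\cF|K/\delta)\log(2K)}{K}} .
\]
\end{theorem}

Again the original statement has $C$ in place of $C_*$.

\section{Theoretical Analysis}

This section gives complete proofs, using two elementary lemmas proved in Appendix~\ref{app:lemmas}. We measure the error of a candidate $f$ by
\[
e_{h,f}(z)=\min\Bigl\{1,\ \bigl\|\sqrt{\PP_h(\cdot|z)}-\sqrt{q(\cdot)f(z,\cdot)}\bigr\|_{L^2(\cS)}\Bigr\}.
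\]
Write $e_h^k=e_{h,f_h^k}$ and $e_{H+1}^k=0$. For a nonnegative function $u(s,a)$, let $\bar u(s)=\max_au(s,a)$. Then
\begin{equation}\label{eq:unif}
\bar u(s)^2\le A\,\EE_{a\sim\Unif}\,u(s,a)^2 .
\end{equation}

The error before normalization bounds the error after it. Fix $z$ and consider the unit vectors $\xi=\sqrt{\PP_h(\cdot|z)}$ and $\eta=(\hP_h^k(\cdot|z))^{1/2}$ of $L^2(\cS)$. By Cauchy--Schwarz, the total variation distance between the two kernels is
\[
\tfrac12\int|\xi^2-\eta^2|\le\tfrac12\|\xi-\eta\|\,\|\xi+\eta\|=\sqrt{1-\langle\xi,\eta\rangle^2}=\min_{t\in\RR}\|\xi-t\eta\|\le e_h^k(z).
\]
The last step takes $t=0$ and $t=Z_{f_h^k}(z)^{1/2}$. Hence, for every bounded $V$,
\begin{equation}\label{eq:tv}
\bigl|(\hP_h^k-\PP_h)V\bigr|\le(\sup V-\inf V)\,e_h^k .
\end{equation}

\subsection{Analysis for Single-Agent MDP}

We first bound the model error, both at the bonus pairs and under the past policies.

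\begin{lemma}[Transition Recovery]\label{lem:rec}
Let $R=8\kappa L_1$. With probability at least $1-2\delta$, for all $k$ and $h$,
\[
\sum_{\tau=1}^ke_h^k(z_h^\tau)^2\le R,\qquad
\sum_{\tau=1}^k\PP_h\bigl[(\bar e_{h+1}^k)^2\bigr](z_h^\tau)\le AR,\qquad
\sum_{\tau=0}^{k-1}\EE_{d_h^\tau}\bigl[(\bar e_h^k)^2\bigr]\le AR .
\]
\end{lemma}

\begin{proof}
Fix $h$ and $f$, and write $f^*=f_h^*$. For a labeled sample at $z$, put $Y=\exp((\ell_{f^*}-\ell_f)/2)$. The AM--GM inequality, the identity
\[
(1+\sqrt{ff^*})^2=(1+f)(1+f^*)-(\sqrt f-\sqrt{f^*})^2,
\]
and the facts $\int q(1+f^*)=2$ and $1+f\le2\kappa$ give
\begin{align*}
\EE[Y\mid z]&=\frac12\int q\,\sqrt{1+f^*}\;\frac{1+\sqrt{ff^*}}{\sqrt{1+f}}
\le\frac14\int q\Bigl[1+f^*+\frac{(1+\sqrt{ff^*})^2}{1+f}\Bigr]\\
&=1-\frac14\int q\,\frac{(\sqrt f-\sqrt{f^*})^2}{1+f}\le1-\frac{e_{h,f}(z)^2}{8\kappa}.
\end{align*}

List the samples $(z_i,s_i',y_i)$ of $\cD_h$ in order of arrival, and let $Y_i$ be the corresponding values of $Y$. These samples come from distinct roll-outs. We use two filtrations. In the first, $\cG_{i-1}$ contains everything drawn before the roll-out that supplies sample $i$. In the second, it also contains the bonus pair of that roll-out. In both, $Y_i$ is $\cG_i$-measurable, and the bound above holds for $\EE[Y_i\mid\cG_{i-1},z_i]$.

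Apply Lemma~\ref{lem:exp} to both filtrations and all $(h,f)$, each with failure probability $\delta/(H|\cF|)$. With probability at least $1-2\delta$, in all these cases and for every $n$,
\[
\sum_{i\le n}\EE\bigl[e_{h,f}(z_i)^2\mid\cG_{i-1}\bigr]\le8\kappa\Bigl(L_1-\log\prod_{i\le n}Y_i\Bigr).
\]
Now substitute $n=|\cD_h^k|$ and $f=f_h^k$. This $f$ minimizes the loss, so $\prod_{i\le n}Y_i\ge1$ and the right side is at most $R$.

It remains to read off the terms on the left. In the second filtration, roll-out $h$ of episode $\tau$ contributes $e_h^k(z_h^\tau)^2$, which gives the first claim. For $h\ge2$, roll-out $h-1$ contributes at least $A^{-1}\PP_{h-1}[(\bar e_h^k)^2](z_{h-1}^\tau)$ by \eqref{eq:unif}. This gives the second claim for steps up to $H-1$, and at step $H$ it is trivial. In the first filtration, roll-out $h$ contributes at least $A^{-1}\EE_{d_h^{\tau-1}}[(\bar e_h^k)^2]$, which gives the third claim.
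\end{proof}

Next, the bonus at step $h$ pays for the model error at step $h+1$ \citep[cf.][]{uehara,huang}.

\begin{lemma}[Near-Optimism]\label{lem:opt}
On the event of Lemma~\ref{lem:rec}, for all $k$ and $h$,
\begin{equation}\label{eq:pay}
2H\,\hP_h^k\bar e_{h+1}^k\le\beta_h^k .
\end{equation}
Consequently, $V_h^\pi\le\oV_h^k+2H\bar e_h^k$ for every policy $\pi$.
\end{lemma}

\begin{proof}
Drop the superscript $k$. Let $w=\int\hat\psi_h(s)\bar e_{h+1}(s)\,ds$. Then $\|w\|_2\le\kappa$, and by \eqref{eq:tv},
\[
0\le\hat\phi_h^\top w=\hP_h\bar e_{h+1}\le e_h+\PP_h\bar e_{h+1}.
\]
Square this and sum over the bonus pairs. Jensen's inequality and Lemma~\ref{lem:rec} give
\[
\|w\|_{\hS_h}^2\le\lambda_k\kappa^2+2R+2AR\le\kappa^2(c_0d+32A)L_k\le\bigl(\gamma_k/(2H)\bigr)^2 .
\]
By Cauchy--Schwarz, $2H\hP_h\bar e_{h+1}\le\gamma_k\|\hat\phi_h\|_{\hS_h^{-1}}$. The left side is also at most $2H$, which proves \eqref{eq:pay}.

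The last claim is trivial at step $H+1$. Suppose it holds at step $h+1$. Using \eqref{eq:tv} with $|V_{h+1}^\pi|\le H$, then the induction hypothesis, and then \eqref{eq:pay}, we get
\begin{equation}\label{eq:ind}
Q_h^\pi\le r_h+\hP_hV_{h+1}^\pi+2He_h\le r_h+\hP_h\bigl(\oV_{h+1}+2H\bar e_{h+1}\bigr)+2He_h\le\oQ_h+2He_h .
\end{equation}
Averaging over $a\sim\pi_h(\cdot|s)$ completes the induction.
\end{proof}

The third lemma says that the bonus is small under the past policies, up to the model error.

\begin{lemma}[Size of the Bonus]\label{lem:bonus}
With probability at least $1-\delta$, for all $k$ and $h$ there is a function $u_h^k\ge0$ such that
\[
\beta_h^k\le\gamma_ku_h^k+4He_h^k\qquad\text{and}\qquad\sum_{\tau=0}^{k-1}\EE_{d_h^\tau}\bigl[(\bar u_h^k)^2\bigr]\le2Ad .
\]
\end{lemma}

\begin{proof}
Fix $k$, $h$ and $f=(\psi,\phi)$. Let $x=\phi/\max\{1,Z_f\}$, so that $\|x\|_2\le1$, and put
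\[
S=\sum_{\tau=1}^kx(z_h^\tau)x(z_h^\tau)^\top,\qquad M=\sum_{\tau=0}^{k-1}\EE_{d_h^\tau\times\Unif}[xx^\top].
\]
Fix a $(1/k)$-net of the unit sphere with at most $(3k)^d$ points. For each net point $v$, apply Lemma~\ref{lem:exp} to $Y_\tau=\exp(-(v^\top x(z_h^\tau))^2)$, with the filtration of episodes and failure probability $\delta_k=\delta/(2k^2H|\cF|(3k)^d)$. Since $1-\exp(-t)\ge t/2$ on $[0,1]$, we obtain
\[
v^\top(M/2-S)v\le\log(1/\delta_k)\le(d+2)L_k .
\]
By a union bound, this holds for all $(k,h,f,v)$ with probability at least $1-\delta$. The matrix $M/2-S$ has operator norm at most $k$, so passing from the net to the sphere costs at most $2$. As $(d+2)L_k+2\le5dL_k\le\lambda_k$, we conclude that $M\preceq2(S+\lambda_kI)$.

Now take $f=f_h^k$, and let $u_h^k=\|x\|_{(\hS_h^k)^{-1}}$ and $\theta=\min\{1,Z_f\}$. Since $x=\theta\hat\phi_h^k$, we have $S+\lambda_kI\preceq\hS_h^k$. By \eqref{eq:unif}, the sum in the statement is at most $A\operatorname{tr}((\hS_h^k)^{-1}M)\le2Ad$. The triangle inequality in $L^2(\cS)$ gives $1-\sqrt\theta\le e_h^k$, and hence $1-\theta\le2e_h^k$. A minimum is at most any convex combination, so
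\[
\beta_h^k\le\theta\,\gamma_k\|\hat\phi_h^k\|_{(\hS_h^k)^{-1}}+(1-\theta)\,2H\le\gamma_ku_h^k+4He_h^k.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mdp}}]
The events of Lemmas~\ref{lem:rec} and~\ref{lem:bonus} hold together with probability at least $1-3\delta$. On them the argument is deterministic. Define a function of the state by
\[
g_h^k=\bar\beta_h^k+8H^2\bar e_h^k\le10H^2 .
\]

\emph{The regret is at most the mean of $g$ under the current policy.}
Since $|\oV_{h+1}^k|\le H(1+2H)\le3H^2$, inequality \eqref{eq:tv} gives
\[
\oQ_h^k-Q_h^{\pi^k}\le\beta_h^k+6H^2e_h^k+\PP_h\bigl(\oV_{h+1}^k-V_{h+1}^{\pi^k}\bigr).
\]
Unroll this along $\pi^k$ and add $2H\bar e_1^k(s_1)$. We get
\begin{equation}\label{eq:unroll}
\oV_1^k(s_1)+2H\bar e_1^k(s_1)-V_1^{\pi^k}(s_1)\le\sum_{h=1}^H\EE_{d_h^k}[g_h^k].
\end{equation}
By Lemma~\ref{lem:opt}, the left side is at least $V_1^{\pi^*}(s_1)-V_1^{\pi^k}(s_1)$.

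\emph{The function $g$ is small under the past policies.}
Lemma~\ref{lem:bonus} gives $g_h^k\le\gamma_k\bar u_h^k+12H^2\bar e_h^k$. Use this for $\tau<k$, and use $g_h^k\le10H^2$ for $\tau=k$. By Lemmas~\ref{lem:rec} and~\ref{lem:bonus}, for every $k\le K$,
\[
\sum_{\tau=1}^k\EE_{d_h^\tau}\bigl[(g_h^k)^2\bigr]\le N:=4Ad\gamma_K^2+288H^4AR+100H^4 .
\]

\emph{Counting visits connects the two.}
Assumption~\ref{as:rank} gives $\PP_h(s'|z)\le\sqrt d$. So for $h\ge2$, every $d_h^k$ is at most $\sqrt d$ times Lebesgue measure on $\cS$. For $h=1$, every $d_h^k$ is the point mass at $s_1$. In both cases Lemma~\ref{lem:count} applies with $m(\cS)\le\sqrt d$, and
\begin{equation}\label{eq:sum}
\sum_{h=1}^H\sum_{k=1}^K\EE_{d_h^k}[g_h^k]\le H\sqrt{2\sqrt d\,NK\log(1+K)} .
\end{equation}
By \eqref{eq:param}, $N\lesssim(H^2\kappa^2dA(d+A)+H^4\kappa A)L_K$, that is, $H^2\sqrt d\,N\lesssim C_*L_K$. Dividing \eqref{eq:sum} by $K$ proves the theorem.
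\end{proof}

\begin{remark}
The counting step does not depend on having bounded densities. For any kernel of rank $d$, choose at most $d$ points $z_i$ whose features form a $2$-approximate barycentric spanner. Then $\PP_h(\cdot|z)\le2\sum_i\PP_h(\cdot|z_i)$ for all $z$, and this measure has mass at most $2d$ \citep[cf.][]{chenjiang}. Using it in \eqref{eq:sum} gives the original factor $C$. The density bound only supplies the gain of $\sqrt d$.
\end{remark}

\subsection{Analysis for Markov Game}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mg}}]
Treat $(a,b)$ as one action, and let $d_h^k$ be the law of $s_h$ under $\sigma^k$. The proofs of Lemmas~\ref{lem:rec} and~\ref{lem:bonus}, of \eqref{eq:pay}, and of \eqref{eq:sum} do not use how each policy is computed from the past. These results therefore hold unchanged, with probability at least $1-3\delta$.

We claim that for all policies $\pi$ and $\nu$,
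\[
V_h^{\pi,\nu^k}\le\oV_h^k+2H\bar e_h^k+(H+1-h)\iota_k,\qquad
V_h^{\pi^k,\nu}\ge\uV_h^k-2H\bar e_h^k-(H+1-h)\iota_k .
\]
Both are trivial at step $H+1$. If they hold at step $h+1$, the chain \eqref{eq:ind} and the same chain with signs reversed give
\[
Q_h^{\pi,\nu^k}\le\oQ_h^k+2He_h^k+(H-h)\iota_k,\qquad
Q_h^{\pi^k,\nu}\ge\uQ_h^k-2He_h^k-(H-h)\iota_k .
\]
Averaging over $\pi_h\times\nu_h^k$ and $\pi_h^k\times\nu_h$ respectively, and applying \eqref{eq:cce}, proves the claim at step $h$.

Both $\oV_h^k$ and $\uV_h^k$ are averages under $\sigma_h^k$, and both are at most $3H^2$ in absolute value. Unrolling along $\sigma^k$ as in \eqref{eq:unroll} therefore bounds each of
\[
\oV_1^k(s_1)+2H\bar e_1^k(s_1)-V_1^{\sigma^k}(s_1)\qquad\text{and}\qquad V_1^{\sigma^k}(s_1)-\uV_1^k(s_1)+2H\bar e_1^k(s_1)
\]
by $\sum_h\EE_{d_h^k}[g_h^k]$. Adding the two bounds and using the claim at $h=1$ gives
\[
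\mathrm{Gap}(\pi^k,\nu^k)\le2\sum_{h=1}^H\EE_{d_h^k}[g_h^k]+2H\iota_k .
\]
Sum over $k$ and apply \eqref{eq:sum}. The extra term $2H\sum_k\iota_k=O(H\sqrt K)$ is absorbed because $C_*\ge H^2$.
\end{proof}

\section{Conclusion}

The guarantee for Contrastive UCB rests on three facts. The bonus pays for the next step's model error. The bonus and the error are both small under past policies. State distributions that lie below a common finite measure cannot keep moving to rarely visited states. Linear algebra is needed only to handle the bonus that the algorithm itself computes, and the same argument serves for MDPs and MGs.

\appendix

\section{Supporting Lemmas}\label{app:lemmas}

The first lemma is standard; see, for example, \citet[Lemma~A.4]{foster}.

\begin{lemma}[Exponential Inequality]\label{lem:exp}
Let $Y_1,Y_2,\dots$ be nonnegative, integrable and adapted to a filtration $(\cG_i)_{i\ge0}$. For any $\alpha\in(0,1)$, with probability at least $1-\alpha$, for all $n$,
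\[
\sum_{i\le n}\bigl(1-\EE[Y_i\mid\cG_{i-1}]\bigr)\le\log(1/\alpha)-\log\prod_{i\le n}Y_i ,
\]
where $\log0=-\infty$.
\end{lemma}

\begin{proof}
Since $t\exp(1-t)\le1$, the products $\prod_{i\le n}Y_i\exp(1-\EE[Y_i\mid\cG_{i-1}])$ form a nonnegative supermartingale starting at $1$. Ville's inequality states that such a process ever reaches $1/\alpha$ with probability at most $\alpha$. Take logarithms.
\end{proof}

The second is a variant of the coverability argument of \citet{xie23}.

\begin{lemma}[Counting Visits]\label{lem:count}
Let $m$ be a finite measure on $\cS$, and let $\mu_1,\dots,\mu_K\le m$ be probability measures. If functions $g_k\ge0$ satisfy $\sum_{\tau=1}^k\EE_{\mu_\tau}[g_k^2]\le N$ for all $k\le K$, then
\[
\sum_{k=1}^K\EE_{\mu_k}[g_k]\le\sqrt{2\,m(\cS)\,NK\log(1+K)} .
\]
\end{lemma}

\begin{proof}
Let $p_k=d\mu_k/dm\in[0,1]$ and $n_k=p_1+\dots+p_k$, with $n_0=0$ and $0/0=0$. Since $p_k(1+n_k)\le2n_k$ and $1-1/t\le\log t$,
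\[
\frac{p_k^2}{n_k}\le\frac{2p_k}{1+n_k}\le2\log\frac{1+n_k}{1+n_{k-1}} .
\]
At each state, the sum over $k$ telescopes to at most $2\log(1+K)$. By Cauchy--Schwarz,
\[
\Bigl(\sum_k\int p_kg_k\,dm\Bigr)^2\le\Bigl(\sum_k\int\frac{p_k^2}{n_k}\,dm\Bigr)\Bigl(\sum_k\int n_kg_k^2\,dm\Bigr)\le2\,m(\cS)\log(1+K)\cdot KN.\qedhere
\]
\end{proof}

\section{Scaling of the Empirical Covariance}\label{app:scale}

This appendix justifies Remark~\ref{rem:conv} and is not used in the proofs. We show that the theorem fails if the sum in $\hS_h^k$ is divided by $k$.

Split $\cS=[0,1]$ into two halves, called \emph{on} and \emph{off}, with $s_1$ on. Take $H=d=4$, $\cA=\{0,1\}$ and $q\equiv\CS=1$. Let $v_1,v_2\in\RR^4$ be orthonormal. At every step, let $\psi^*$ equal $2v_1$ at on states and $2v_2$ at off states. Let $\phi^*(s,a)=v_1$ if $s$ is on and $a=1$, and let $\phi^*(s,a)=v_2$ otherwise. Thus the state stays on only while action $1$ is played. The reward is $1/2$ for action $0$ at step $1$, is $1$ for being on at step $4$, and is $0$ otherwise. The optimal value is $1$. Let $\Psi=\{\psi^*\}$ and $\Phi=\{\phi^*,\phi'\}$, where $\phi'\equiv v_2$, and break ties in the loss in favor of $\phi'$.

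All learned features have unit length. With the factor $1/k$ we get $\hS_h^k\preceq(1+\lambda_k)I\preceq2\lambda_kI$, while $\gamma_k\ge8H\sqrt{\lambda_k}$. The bonus is therefore the constant $2H$ and has no effect on the policy.

Each of the two samples in $\cD_3^1$ is at a pair $(\text{on},1)$ with probability $1/8$. So with probability at least $3/4$, neither is. As long as $\cD_3$ contains no such pair, the learner selects $\phi'$ at step $3$, regards the final reward as unreachable, and plays action $0$ at step $1$. Roll-outs $2$ and $3$ of the next episode are then off from step $2$ onward, and $\cD_3$ again receives no such pair. Hence, with probability at least $3/4$, every $\pi^k$ has value $1/2$. This contradicts the claimed bound when $\delta<1/4$ and $K$ is large.

\end{document}
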